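# The size of discount-independent convex programs for constrained controlled Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract:** To pass from discounted to average costs in a constrained Markov Decision Process with $N$ states and action set $\mathbf A$, Tidball and Altman placed the problems for all discount factors on one domain, a simplex with $|\mathbf A|^N$ vertices. We ask whether a smaller domain exists. Among polyhedra it does not: for almost all transition probabilities, a polyhedron that maps affinely onto the set of occupation measures for infinitely many discount factors needs $|\mathbf A|^N$ inequalities. In an explicit example with one constraint, exponential size is needed even to reproduce the value function. For every finite model, however, each of three changes gives polynomial size: one additional constraint that depends on the discount factor, second-order cones, or an error $\epsilon$. The last two bounds involve the logarithm of the smallest positive transition probability, and the last also involves $\log(1/\epsilon)$. Finally, one compact convex set of dimension $O(m^7)$ has every polytope with at most $m$ facets as an affine image, and so serves all models with $N|\mathbf A|\le m$.

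**Key-words:** Constrained control of Markov chains. Vanishing discount. Extended formulations. Second-order cone programming.

## 1 Introduction

We consider a constrained Markov Decision Process (MDP) with $N$ states, a finite action set $\mathbf A$ and an arbitrary ergodic structure. Each discount factor $\alpha<1$ gives a constrained problem. The expected average cost gives a limit problem, which we index by $\alpha=1$.

Tidball and Altman [18] proved that, under a Slater condition, the discounted values converge to the average one, and they obtained robustness results for policies. Their proof writes all the problems on one domain, so that $\alpha$ enters only the objective and the cost constraints. Stability theorems for convex programs then apply. The usual linear programs [13, 14] do not have this form: their domains move with $\alpha$, and the average cost program has additional variables. The domain used in [18], following Feinberg [11], is the simplex of mixtures of the $L=|\mathbf A|^N$ stationary deterministic policies. It is exponentially large, although each single problem has a small linear program. This raises four questions:

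- (i) Can a smaller polyhedron replace the simplex?
- (ii) Does it help to ask only for the value function of given costs, or for an approximation?
- (iii) Does it help to allow one more constraint, or a domain that is not polyhedral?
- (iv) The simplex does not depend on the transition probabilities. Can a convex set of small dimension share this property?

The answer to (i) is no for almost every model, as soon as infinitely many discount factors are to be served. The simplex is then exactly optimal (Theorem 3.1). For (ii), an explicit model with one constraint needs exponential size even for its value function (Theorem 3.2).

The following upper bounds hold for every finite model and for all $\alpha\in[0,1]$ simultaneously. Here $\rho$ is the smallest positive transition probability.

| Domain | Size | Theorem |
|---|---|---|
| Polytope, with one additional constraint depending on $\alpha$ | $N^2\lvert\mathbf A\rvert+1$ | 4.1 |
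| Set defined by linear and second-order cone constraints | $O(N^4\lvert\mathbf A\rvert\log(4/\rho))$ | 4.2 |
| Polytope, with error $\epsilon$ | $O(N^3(N\lvert\mathbf A\rvert+\log(1/\epsilon))\log(4/\rho))$ | 4.3 |
| Compact convex set depending only on $N\lvert\mathbf A\rvert$ | dimension $O((N\lvert\mathbf A\rvert)^7)$ | 5.1 |

In the first three cases the coefficients are continuous in $\alpha$ up to $\alpha=1$. Theorem 3.2 also shows that, below the exponential threshold, a power of $\log(1/\epsilon)$ is unavoidable in the third case.

We now describe related work. The dependence of the constrained value on $\alpha$ is studied in [2]. In [5] the average cost program is derived from the discounted one by singular perturbation. In both papers the domain moves with $\alpha$.

The theory of extended formulations [19] asks for a small polyhedron that maps onto one given polytope. The bounds for families in [4] allow each member its own formulation, so they give nothing for our family, whose members all have small formulations. In [8] the domain is fixed and the objective varies, but each solution must be represented by the same point in all instances. We make no such requirement.

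Question (iv) is the polar form of a question on universal convex bodies that goes back to Mazur. Bessaga [7] showed that no finite-dimensional normed space contains all two-dimensional ones isometrically. Klee [16] studied the least dimension of a body that has all polytopes with a given number of vertices or facets as sections. We know of no earlier polynomial bound for the case treated in Theorem 5.1. Tools taken from elsewhere are credited where they are used.

## 2 The model

Let $\mathbf X$ be the state space, with $N=|\mathbf X|\ge2$, and let $|\mathbf A|\ge2$. Let $P_{xay}$ be the transition probabilities and $\beta$ the initial distribution. For $\alpha\in[0,1)$, the occupation measure of a policy $u$ is

$$f_\alpha(u;y,a)=(1-\alpha)\sum_{t\ge1}\alpha^{t-1}P^u_\beta(X_t=y,A_t=a).$$

Let $\mathbf U_D$ be the set of the $L$ stationary deterministic policies. For $u\in\mathbf U_D$, the function $f_\alpha(u)$ is rational in $\alpha$ and has a limit $f_1(u)$ as $\alpha\to1$. Put

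$$\mathbf L_\alpha=\operatorname{conv}\{f_\alpha(u):u\in\mathbf U_D\},\qquad 0\le\alpha\le1 .$$

These polytopes depend continuously on $\alpha$ in the Hausdorff metric. For $f\in\mathbb R^{\mathbf X\times\mathbf A}$, define the linear expressions

$$(\mathsf Ef)(y)=\sum_af(y,a),\qquad(\mathsf Pf)(y)=\sum_{x,a}f(x,a)P_{xay},\qquad\langle f\rangle=\sum_{x,a}f(x,a).$$

We use two known facts. First, for $\alpha<1$ [1, 14],

$$\mathbf L_\alpha=\{f\ge0:\ \mathsf Ef-\alpha\mathsf Pf=(1-\alpha)\beta\}.\tag{1}$$

Second, let $c$ and $d=(d^1,\dots,d^K)$ be immediate costs and let $V\in\mathbb R^K$. The value of the constrained problem over all policies is

$$R_\alpha(V)=\inf\{c\cdot f:\ f\in\mathbf L_\alpha,\ d\cdot f\le V\},$$

where $\inf\emptyset=+\infty$. For $\alpha=1$ this is the value for the expected average cost [18, Theorems 5.1 and 5.2]. We write $C_\alpha(u)=c\cdot f_\alpha(u)$ and $D_\alpha(u)=d\cdot f_\alpha(u)$.

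**Definition 2.1** A *common domain* for $I\subset[0,1]$ is a convex set $U$ in a finite-dimensional space, together with affine maps $T_\alpha$, such that $T_\alpha(U)=\mathbf L_\alpha$ for all $\alpha\in I$. It is *continuous* if $\alpha\mapsto T_\alpha$ is continuous. A polyhedron has *size* $s$ if it is described by $s$ inequalities and any number of equations.

On a common domain, the constrained problem becomes

$$\text{minimize }\ c\cdot T_\alpha q\quad\text{subject to}\quad q\in U,\quad d\cdot T_\alpha q\le V.\tag{2}$$

The domain of [18] is the simplex $S(L)$, with $T_\alpha\gamma=\sum_u\gamma_uf_\alpha(u)$. Its size is $L$.

**Remark 2.1** Let $U$ be a compact continuous common domain for an interval ending at $1$, and suppose that the average cost problem satisfies the Slater condition. The costs in (2) are then affine and bounded, they converge uniformly as $\alpha\to1$, and the limit program has a Slater point. These are the hypotheses of the stability theorems [18, Theorems 3.1 and 3.2].

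For question (ii) we need a weaker notion, which makes no reference to occupation measures.

**Definition 2.2** Fix $c$ and $d$. Let $\mathcal C_\alpha$ and $\mathcal D_\alpha$ be affine functions on $U$, with values in $\mathbb R$ and $\mathbb R^K$, and put

$$R'_\alpha(V)=\inf\{\mathcal C_\alpha(q):q\in U,\ \mathcal D_\alpha(q)\le V\}.$$

This program is *$\epsilon$-accurate at $\alpha$* if, for all $V$,

$$R'_\alpha(V+\epsilon)\le R_\alpha(V)+\epsilon,\qquad R_\alpha(V+\epsilon)\le R'_\alpha(V)+\epsilon ,$$

where $\epsilon$ is added to each component of $V$. It is *exact at $\alpha$* if this holds with $\epsilon=0$.

Logarithms are in base 2, and constants in $O(\cdot)$ are absolute.

## 3 Key theorems for polyhedral domains

In this section we prove two lower bounds. Neither assumes any regularity of the coefficients as functions of $\alpha$.

**Theorem 3.1** *Fix $\mathbf X$, $\mathbf A$ and $\beta$. For all $P$ outside a closed set of measure zero, every polyhedral common domain for an infinite set $I$ has dimension at least $L-1$ and size at least $L$.*

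**Theorem 3.2** *Let $n\ge1$ and $\alpha_0=1-4^{-n}/(8n)$. There is an MDP with $2n+3$ states, two actions, one constraint, costs bounded by $1$ in absolute value and transition probabilities in $\{0,\frac12,1\}$, irreducible under every stationary policy, with the following properties.*

*i) If a program on a polyhedron of size $s$ is exact at infinitely many $\alpha\in[\alpha_0,1]$, then $s\ge2^n$.*

*ii) If such a program is $\epsilon$-accurate at all $\alpha\in[\alpha_0,1]$, where $0<\epsilon\le2^{-n^2}$, then*

$$s\ge\min\{2^n,\ c_0(\log(1/\epsilon))^{1/3}\},$$

*where $c_0>0$ is an absolute constant.*

### 3.1 Auxiliary properties

**Lemma 3.1** *Let $U$ be a nonempty polyhedron of size $s\ge1$. There is a set $W\subset U$ of at most $2^s$ points such that every affine function bounded below on $U$ attains its minimum on $W$. Any $s+1$ points of $W$, distinct or not, are affinely dependent.*

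**Proof.** An affine function bounded below on $U$ is constant along the lines contained in $U$. We may therefore intersect $U$ with a complement of its lineality space. The $s$ slacks then identify $U$ with $Y\cap\mathbb R^s_+$, for an affine subspace $Y\subset\mathbb R^s$.

Let $W$ be the set of vertices. Each vertex is determined by the set of its zero coordinates. If $Y=\mathbb R^s$ there is only one vertex, and otherwise $\dim Y\le s-1$. ■

**Lemma 3.2** *For all $P$ outside a closed set of measure zero, the $L$ rational functions $\alpha\mapsto f_\alpha(u)$, $u\in\mathbf U_D$, are linearly independent.*

**Proof.** Let $P_u$ be the transition matrix of $u$, and put $\chi_u(z)=\det(zI-P_u)/(z-1)$. Consider the following conditions, for all $u\ne u'$:

(a) $\det P_u\ne0$;

(b) $\beta P_u\ne\beta$;

(c) $\chi_u$ and $\chi_{u'}$ are coprime.

Each condition fails on an algebraic subset of the affine space of real arrays $P$ with row sums $1$. For (a) and (b) this subset is clearly proper. For (c) it is the zero set of a resultant. Number the states so that $u$ and $u'$ differ at state $N$, and let every action at $x<N$ lead to $x+1$. Then $P_u$ and $P_{u'}$ are companion matrices whose last rows can be chosen independently. Thus $\chi_u$ and $\chi_{u'}$ can be any two monic polynomials of degree $N-1$, and the resultant is not identically zero.

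Assume (a)–(c). The state marginal of $f_\alpha(u)$ is

$$G_u(\alpha)=(1-\alpha)\beta(I-\alpha P_u)^{-1}.$$

By (a) it is bounded as $\alpha\to\infty$, and by (b) its derivative at $0$ is nonzero. Hence it has a complex pole. It has no pole at $1$, since it is bounded on $[0,1)$. Every pole of $G_u$ is therefore the reciprocal of a root of $\chi_u$. By (c), no two of the functions $G_u$ share a pole, so they are linearly independent. ■

The next lemma is a known folding construction. Versions of it appear in [6, 12, 20].

**Lemma 3.3** *Let $B\ge1$, and let $\Gamma_B$ be the set of odd multiples of $2^{-B-1}$ in $(0,1)$. Put $x_0=\frac12$ and $x_k=(1\pm x_{k-1})/2$ for $k=1,\dots,B$. The map from sign sequences to $x_B$ is a bijection onto $\Gamma_B$, and*

$$x_B^2=\sum_{k=0}^B4^{k-B}\Big(x_k-\frac14\Big).\tag{3}$$

*Moreover, $\operatorname{conv}\{(\sigma,\sigma^2):\sigma\in\Gamma_B\}$ is an affine image of a polytope of size $2B$.*

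**Proof.** Put $\Gamma_0=\{\frac12\}$. The maps $x\mapsto(1\pm x)/2$ send $\Gamma_{k-1}$ bijectively onto the two halves of $\Gamma_k$. Identity (3) follows from $x_0^2=x_0-\frac14$ and $x_k^2=x_k-\frac14+\frac14x_{k-1}^2$.

Consider the polytope in $\mathbb R^B$ given by $|2x_k-1|\le x_{k-1}$, $k=1,\dots,B$. By induction, $0<x_k<1$ on it, so the two inequalities of index $k$ are never both tight. Its vertices are therefore exactly the sequences above. Map it to $x_B$ and the right-hand side of (3). ■

### 3.2 Proof of the main results

**Proof of Theorem 3.1:** Take $P$ as in Lemma 3.2. Let $U$ be a common domain of size $s$, and take $W$ from Lemma 3.1.

Fix $\alpha\in I\setminus\{1\}$ and $u\in\mathbf U_D$. The function $f\mapsto\sum_y\sum_{a\ne u(y)}f(y,a)$ is nonnegative on $\mathbf L_\alpha$, and by (1) it vanishes there only at $f_\alpha(u)$. Minimizing its composition with $T_\alpha$ gives a point $q(\alpha,u)\in W$ with $T_\alpha q(\alpha,u)=f_\alpha(u)$.

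There are only finitely many maps from $\mathbf U_D$ to $W$. Hence $q(\alpha,u)=q_u$ for all $u$ and all $\alpha$ in some infinite set $I'$.

Suppose that $\sum_u\mu_uq_u=0$ and $\sum_u\mu_u=0$. Then $\sum_u\mu_uf_\alpha(u)=0$ on $I'$, and so identically. Lemma 3.2 gives $\mu=0$. The $L$ points $q_u$ are thus affinely independent, which implies $\dim U\ge L-1$ and $s\ge L$. ■

**Remark 3.1** A point of $S(L)$ represents the same policy for all $\alpha$. For $P$ and $I$ as in Theorem 3.1, no common domain of dimension less than $L-1$ has this property, whether polyhedral or not.

Indeed, fix $\alpha'\in I\cap(0,1)$ and choose $q_u$ with $T_{\alpha'}q_u=f_{\alpha'}(u)$. The policy represented by $q_u$ almost surely uses only the actions of $u$. Hence $T_\alpha q_u=f_\alpha(u)$ on all of $I$, and the $q_u$ are affinely independent. In the small domains constructed below, the policy read from a point will accordingly depend on $\alpha$.

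**Proof of Theorem 3.2:**

*Step 1: the model.* We use a layered chain similar to that of [17]. The states are $(k,i)$, for $0\le k\le n$ and $i\in\{0,1\}$, together with a state $\partial$. The actions are $0$ and $1$, and $\beta$ is uniform on $\{(0,0),(0,1)\}$. The transitions are as follows.

- For $k<n$, action $a$ at $(k,1)$ leads to $(k+1,a)$.
- For $k<n$, state $(k,0)$ leads to $(k+1,0)$ or $(k+1,1)$ with equal probabilities.
- State $(n,1)$ leads to $\partial$.
- From $(n,0)$ and from $\partial$, the next state has law $\beta$.

This chain is irreducible under every stationary policy. Let $c(k,i)=4^{k-n}(i-\frac14)$ and $c(\partial)=0$. Let $d$ be the indicator of the layer $k=0$.

Under $u\in\mathbf U_D$, the process consists of independent cycles that start in layer $0$. The probabilities $x_k$ of visiting $(k,1)$ in a cycle form a sequence as in Lemma 3.3. The number $w=x_n$ takes every value in $\Gamma_n$, and it determines the whole sequence.

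Put $\ell=n+1$. A cycle has length $\ell+1$ with probability $w$, and length $\ell$ otherwise. With $\zeta=\alpha^{-1}+\dots+\alpha^{-\ell}$, we have $1-E[\alpha^{\rm length}]=(1-\alpha)\alpha^\ell(\zeta+w)$. Therefore

$$\alpha^\ell C_\alpha(u)=\frac{h}{\zeta+w},\qquad\alpha^\ell D_\alpha(u)=\frac1{\zeta+w},\qquad h=\sum_{k=0}^n\alpha^k4^{k-n}\Big(x_k-\frac14\Big).\tag{4}$$

These formulas extend to $\alpha=1$ by continuity. Put $\delta=4^{-n}/8$. For $\alpha\in[\alpha_0,1]$, identity (3) gives $|h-w^2|\le n(1-\alpha)\le\delta$. Also $\alpha^\ell\ge\frac12$, so $\ell\le\zeta\le2\ell$.

*Step 2: every policy is optimal for an interval of multipliers.* Fix $\alpha\in[\alpha_0,1]$ and a policy $u$ with parameter $w$. Put $\theta_w=w^2+2\zeta w$, and let $|\theta-\theta_w|\le\delta$. Then $\theta\ge0$ and $1+\theta\le6\ell$. For a policy $u'$ with parameter $w'$, (4) gives

$$\alpha^\ell(C_\alpha+\theta D_\alpha)(u')=2w+\frac{(w'-w)^2+e}{\zeta+w'},\qquad|e|\le2\delta .$$

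For $w'=w$ the fraction is at most $2\delta/\zeta$. For $w'\ne w$ we have $(w'-w)^2\ge8\delta$, so the fraction is at least $6\delta/(\zeta+1)\ge3\delta/\zeta$. Thus $u$ minimizes $C_\alpha+\theta D_\alpha$ over $\mathbf U_D$.

*Step 3: a vertex reproduces $D_\alpha(u)$.* Suppose that the program is $\epsilon$-accurate at $\alpha$. For $\theta\ge0$,

$$\inf_U(\mathcal C_\alpha+\theta\mathcal D_\alpha)=\inf_V\,(R'_\alpha(V)+\theta V),$$

and the analogous identity holds for $R_\alpha$. So, for $|\theta-\theta_w|\le\delta$, this infimum is within $6\ell\epsilon$ of $(C_\alpha+\theta D_\alpha)(u)$.

Take $W$ from Lemma 3.1, and let $q\in W$ minimize $\mathcal C_\alpha+\theta_w\mathcal D_\alpha$. The affine function

$$\theta\mapsto(\mathcal C_\alpha+\theta\mathcal D_\alpha)(q)-(C_\alpha+\theta D_\alpha)(u)$$

is at most $6\ell\epsilon$ at $\theta_w$, and at least $-6\ell\epsilon$ at $\theta_w\pm\delta$. Its slope therefore satisfies

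$$|\mathcal D_\alpha(q)-D_\alpha(u)|\le12\ell\epsilon/\delta.\tag{5}$$

*Step 4: counting.* Suppose that $1\le s<2^n$. Choose $s+1$ policies with distinct parameters $w_0,\dots,w_s$. Colour each $\alpha$ at which the program is $\epsilon$-accurate by the tuple $(q_0,\dots,q_s)\in W^{s+1}$ obtained in Step 3. There are at most $2^{s(s+1)}$ colours.

For a given colour, choose $\mu_i$ with $\sum\mu_i=0$, $\sum\mu_iq_i=0$ and $\max|\mu_i|=1$. By (4) and (5), every $\alpha$ of this colour satisfies

$$\Big|\sum_i\frac{\mu_i}{\zeta+w_i}\Big|\le\eta:=12(s+1)\ell\epsilon/\delta.\tag{6}$$

The polynomial $\Phi(\zeta)=\sum_i\mu_i\prod_{k\ne i}(\zeta+w_k)$ has degree at most $s$. For an index with $|\mu_i|=1$, it satisfies $|\Phi(-w_i)|\ge2^{-ns}$.

In case i), some colour occurs infinitely often and $\eta=0$. By (6), $\Phi$ has infinitely many zeros, a contradiction.

In case ii), $\zeta$ covers $[\ell,\ell+\delta]$ as $\alpha$ runs over $[\alpha_0,1]$. Take $s2^{s(s+1)}+1$ equally spaced values of $\zeta$ in this interval, with spacing $g=\delta/(s2^{s(s+1)})$. Some $s+1$ of them have the same colour. At these points, (6) gives $|\Phi|\le\eta(\ell+2)^{s+1}$. Lagrange interpolation, evaluated at $-w_i$, yields

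$$2^{-ns}\le(s+1)\,\eta\,(\ell+2)^{2s+1}g^{-s}.$$

Hence $\log(1/\epsilon)=O(s^3+ns)$. Since $n\le(\log(1/\epsilon))^{1/2}$, this proves ii). ■

## 4 Constrained MDPs: programs of polynomial size

The model is now arbitrary. Let $\rho$ be its smallest positive transition probability, and put $M=(4/\rho)^N$. Fix a mixture $v$ of stationary deterministic policies, so that $f_\alpha(v)$ lies in $\mathbf L_\alpha$ and is continuous on $[0,1]$. When the average cost problem satisfies the Slater condition, $v$ may be taken to be a Slater policy.

The first result shows that the lower bounds disappear if one more constraint may depend on $\alpha$.

**Theorem 4.1** *There are a polytope $U$ of size $N^2|\mathbf A|+1$, containing $0$, and linear maps $F_\alpha$, polynomial in $\alpha$, such that for all $\alpha\in[0,1]$*

$$\mathbf L_\alpha=\big\{F_\alpha q+(1-\langle F_\alpha q\rangle)f_\alpha(v):\ q\in U,\ \langle F_\alpha q\rangle\le1\big\}.\tag{7}$$

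The constrained problem thus becomes a linear program on $U$ with $K+1$ constraints. If $v$ is a Slater policy, then $q=0$ is a Slater point for all $K+1$ constraints at $\alpha=1$. The stability theorems of [18] therefore apply to this program.

The second result removes the additional constraint by using cones.

**Theorem 4.2** *There is a compact continuous common domain for $[0,1]$ described by linear equations, $O(N^4|\mathbf A|\log(4/\rho))$ variables and linear inequalities, and $O(N^3\log(4/\rho))$ three-dimensional second-order cone constraints. For the interval $[M/(M+1),1]$, it suffices to use $4N^2|\mathbf A|$ linear inequalities and $2N$ such cones.*

The third result removes it by allowing an error.

**Theorem 4.3** *For $0<\epsilon\le1$ there are a polytope $U$ of size $O(N^3(N|\mathbf A|+\log(1/\epsilon))\log(4/\rho))$ and affine maps $T_\alpha$, continuous in $\alpha$, such that*

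$$(1-\epsilon)\mathbf L_\alpha+\epsilon f_\alpha(v)\subset T_\alpha(U)\subset\mathbf L_\alpha,\qquad0\le\alpha\le1.\tag{8}$$

*If the immediate costs are bounded by $1$ in absolute value, program (2) is $2\epsilon$-accurate at every $\alpha$.*

### 4.1 Auxiliary properties

For $0<\alpha<1$ put $\lambda=(1-\alpha)/\alpha$. Call a vector $F$ *balanced at $\lambda$* if

$$(1+\lambda)\mathsf EF-\mathsf PF=\lambda\langle F\rangle\beta.\tag{9}$$

This condition is linear in $F$. By (1), a vector $F\ge0$ is balanced at $\lambda$ if and only if $F\in\langle F\rangle\mathbf L_\alpha$.

**Lemma 4.1** *For every $u\in\mathbf U_D$ there is a vector polynomial $p(\lambda)=\sum_{k=0}^{N-1}p_k\lambda^k$, with all $p_k\ge0$, such that*

$$f_\alpha(u)=\frac{p(\lambda)}{\langle p(\lambda)\rangle}\quad(0<\alpha<1),\qquad\langle p_0\rangle\ge1,\qquad\langle p_{N-1}\rangle\ge1,\qquad\sum_k\langle p_k\rangle\le M .$$

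**Proof.** We apply the matrix-forest theorem [10, Propositions 1–3] to $\Lambda=I-P_u$. It states that

$$\operatorname{adj}(\lambda I+\Lambda)=\sum_{k=0}^{N-1}Q_k\lambda^{N-1-k},\qquad\det(\lambda I+\Lambda)=\sum_{k=0}^{N-1}\omega_k\lambda^{N-k}.$$

Here $Q_k$ is a nonnegative matrix with all row sums equal to $\omega_k$. The number $\omega_k$ is the total weight of the spanning forests with $k$ arcs, directed towards their roots. The weight of a forest is the product of the transition probabilities of its arcs.

We have $\omega_0=1$. Since at most one arc of a forest leaves each state, $\sum_k\omega_k\le2^N$. If $j$ is the largest index with $\omega_j>0$, then $\omega_j\ge\rho^N$.

The state marginal of $f_\alpha(u)$ is

$$\lambda\beta(\lambda I+\Lambda)^{-1}=\frac{\sum_{k\le j}\beta Q_k\lambda^{j-k}}{\sum_{k\le j}\omega_k\lambda^{j-k}} .$$

Multiply the numerator by $\rho^{-N}(1+\lambda)^{N-1-j}$, and place its $y$-th coordinate on the pair $(y,u(y))$. The resulting polynomial has the stated properties. ■

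A *chart* is a closed interval $J\subset[0,1]$ of discount factors, with a continuous coordinate $\tau:J\to[0,1]$. We use the following charts, where $\kappa=2^{1/N}$:

- $\{\lambda\le1/M\}$, with $\tau=M\lambda$;
- $\{\lambda\ge M\}$, with $\tau=M/\lambda$;
- $\{b/\kappa\le\lambda\le b\}$, with $\tau=\lambda/b$, for $b=\kappa^{j/2}/M$ and $j=1,\dots,\lceil4N\log M\rceil+1$.

The first chart includes $\alpha=1$ and the second includes $\alpha=0$. There are $O(N^2\log(4/\rho))$ charts, and their interiors relative to $[0,1]$ cover $[0,1]$. Each interval $\tau(J)$ has length at least $1-1/\kappa\ge1/(2N)$.

**Lemma 4.2** *For every chart $J$ and every $u\in\mathbf U_D$, we can write $f_\alpha(u)=p(\tau)/t(\tau)$ on $J$. Here $p$ is a vector polynomial of degree less than $N$ with nonnegative coefficients, $t=\langle p\rangle$, and*

$$0<t(1)\le2t(\sigma)\qquad\text{for all }\sigma\in\tau(J).$$

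**Proof.** Express the polynomial of Lemma 4.1 in the variable $\tau$, after dividing it by $\lambda^{N-1}$ in the case of the second chart. In the first two charts, $t(0)\ge1$ and $t(1)\le t(0)+1$. In the others, $t(1)\le\kappa^{N-1}t(\sigma)$. The representation extends to $\alpha=0$ and $\alpha=1$ by continuity. ■

### 4.2 Proof of the main results

**Proof of Theorem 4.1:** Let $U$ be the set of $q=(p_0,\dots,p_{N-1})\ge0$ such that $\sum_k\langle p_k\rangle\le2^NM$ and $\sum_kp_k\lambda^k$ is balanced at every $\lambda$. With $p_N=0$, the latter condition reads

$$(\mathsf E-\mathsf P)p_0=0,\qquad\mathsf Ep_{k-1}+(\mathsf E-\mathsf P)p_k=\langle p_{k-1}\rangle\beta,\quad k=1,\dots,N.\tag{10}$$

Define

$$F_\alpha q=\sum_kp_k(1-\alpha)^k\alpha^{N-1-k}.$$

For $0<\alpha<1$ this vector is nonnegative and balanced at $\lambda$, so $F_\alpha q\in\langle F_\alpha q\rangle\mathbf L_\alpha$. By continuity the same holds at the endpoints. The right-hand side of (7) is therefore contained in $\mathbf L_\alpha$.

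Conversely, let $q^u$ be the vector of coefficients in Lemma 4.1. It satisfies (10), and

$$\langle F_\alpha q^u\rangle\ge\alpha^{N-1}+(1-\alpha)^{N-1}\ge2^{-N}.$$

Hence $q=q^u/\langle F_\alpha q^u\rangle$ belongs to $U$, and $F_\alpha q=f_\alpha(u)$. Since the right-hand side of (7) is convex, it contains $\mathbf L_\alpha$. ■

**Remark 4.1** When $\langle p_0\rangle=1$, the first two equations in (10) are those of the average cost program of Hordijk and Kallenberg [13]. The remaining equations make the same polytope serve every discount factor. The additional constraint acts as the normalization in the Charnes–Cooper transformation [9].

**Proof of Theorem 4.2:** The idea is to replace division by $t$ with multiplication by $2-t$, which is one Newton step for the reciprocal. The mass that is lost is a perfect square, and we assign it to $v$.

*Step 1: the domain of one chart.* Fix a chart $J$. Let $\mathcal K$ be the cone of real polynomials in $\tau$ of degree at most two that are nonnegative on $\mathbb R$. It is linearly isomorphic to the three-dimensional second-order cone.

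Let $U_J$ be the set of tuples $q=(Y,Z,r_0,\dots,r_{2N-1})$ that satisfy the following conditions:

- $Y$ and $Z$ are vector polynomials of degree less than $2N$ with nonnegative coefficients, and each $r_k$ lies in $\mathcal K$;
- $F(\tau)=Y(\tau)+(1-\tau)Z(\tau)$ satisfies (9) identically, with $\lambda$ expressed through $\tau$;
- identically in $\tau$,

$$\langle F(\tau)\rangle+\sum_k\tau^kr_k(\tau)=1.\tag{11}$$

The last two conditions are finitely many linear equations in the coefficients. The first consists of $4N^2|\mathbf A|$ linear inequalities and $2N$ cone constraints. By (11), the polynomials $\langle Y\rangle$, $(1-\tau)\langle Z\rangle$ and $\tau^kr_k$ map $[0,1]$ into $[0,1]$. Their degrees are bounded, so $U_J$ is compact.

For $\alpha\in J$ and $\tau=\tau(\alpha)$, define

$$T^J_\alpha q=F(\tau)+(1-\langle F(\tau)\rangle)f_\alpha(v).$$

We have $F(\tau)\ge0$ and $\langle F(\tau)\rangle\le1$. So (9) gives $T^J_\alpha q\in\mathbf L_\alpha$ for $0<\alpha<1$, and continuity gives the same at the endpoints.

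*Step 2: the map is onto.* Fix $u\in\mathbf U_D$ and $\sigma\in\tau(J)$. Take $p$ and $t$ from Lemma 4.2, scaled so that $t(\sigma)=1$. Then $t(1)\le2$. Put

$$Y=(2-t(1))\,p,\qquad Z=\frac{t(1)-t(\tau)}{1-\tau}\,p .$$

Both are polynomials with nonnegative coefficients and degree less than $2N$. The polynomial $F=(2-t)p$ satisfies (9), because $p$ does.

The divided difference $h(\tau)=(t(\tau)-1)/(\tau-\sigma)$ also has nonnegative coefficients. Write $h^2=\sum_k\nu_k\tau^k$, with $\nu_k\ge0$, and put $r_k=\nu_k(\tau-\sigma)^2$. Then

$$1-\langle F\rangle=1-(2-t)t=(t-1)^2=\sum_k\tau^kr_k ,$$

which is (11). We have thus constructed a point $q^{u,\sigma}\in U_J$ such that, for all $\alpha\in J$,

$$T^J_\alpha q^{u,\sigma}=(1-\xi)f_\alpha(u)+\xi f_\alpha(v),\qquad\xi=(t(\tau(\alpha))-1)^2.\tag{12}$$

Choosing $\sigma=\tau(\alpha)$ gives $\xi=0$. By convexity, $T^J_\alpha(U_J)=\mathbf L_\alpha$. The first chart is the interval $[M/(M+1),1]$, so the last assertion of the theorem is proved.

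*Step 3: joining the charts.* Let $(\psi_J)$ be a continuous partition of unity on $[0,1]$, with $\psi_J$ supported in $J$. Put

$$U=\prod_JU_J,\qquad T_\alpha\big((q_J)_J\big)=\sum_J\psi_J(\alpha)\,T^J_\alpha q_J .$$

Then $T_\alpha$ is continuous in $\alpha$, and $T_\alpha(U)=\sum_J\psi_J(\alpha)\mathbf L_\alpha=\mathbf L_\alpha$ by convexity. Multiplying the size of $U_J$ by the number of charts gives the stated bounds. ■

**Proof of Theorem 4.3:** Put $B=\lceil\log(2N/\sqrt\epsilon)\rceil$. In the preceding construction, replace $\mathcal K$ by its subcone generated by the constant $1$ and the polynomials $(\tau-\sigma)^2$, $\sigma\in\Gamma_B$. Homogenizing the polytope of Lemma 3.3 describes this subcone by $2B+2$ inequalities, with auxiliary variables. Each $U_J$ becomes a polytope of size $4N^2|\mathbf A|+2N(2B+2)$, and its image is still contained in $\mathbf L_\alpha$.

Fix $\alpha\in J$. Since $2^{-B}\le1/(2N)$, there is $\sigma\in\Gamma_B\cap\tau(J)$ within distance $2^{-B}$ of $\tau(\alpha)$. The points $q^{u,\sigma}$ belong to the new domain. On $[0,1]$ we have $0\le t'\le Nt(1)\le2N$, so in (12)

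$$\xi\le4N^24^{-B}\le\epsilon .$$

The image also contains $f_\alpha(v)$, obtained by taking $r_0=1$ and all other entries zero. By convexity, (8) holds for each chart. Step 3 above preserves both inclusions and gives the stated size.

Finally, replacing $f\in\mathbf L_\alpha$ by $(1-\epsilon)f+\epsilon f_\alpha(v)$ changes each cost by at most $2\epsilon$. This proves the last assertion. ■

We do not know whether the factor $\log(4/\rho)$ is necessary on the whole interval $[0,1]$. The correct exponent of $\log(1/\epsilon)$, between the $1/3$ of Theorem 3.2 and the $1$ of Theorem 4.3, also remains open.

## 5 The case where the transition probabilities vary

The domains of Section 4 depend on $P$ and $\beta$, whereas $S(L)$ does not. We now show that this independence does not force a large dimension. The result is an existence statement: we claim neither a short description of the domain nor continuity of the maps.

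**Theorem 5.1** *For every $m\ge2$ there is a compact convex set $U_m$ of dimension $O(m^7)$ that has every polytope with at most $m$ facets as an affine image. In particular, $U_m$ is a common domain for $[0,1]$ for every MDP with $N|\mathbf A|\le m$.*

By Theorem 3.1 with two actions, a polytope with the same property has dimension at least $2^{\lfloor m/2\rfloor}-1$ when $m\ge4$.

For a linear subspace $H\subset\mathbb R^m$, let $\Pi_H$ be the orthogonal projection onto $H$. Norms are Euclidean or operator norms. The following lemma combines the almost orthogonal vectors of Kautz and Singleton [15] with a snowflake-type embedding in the spirit of Assouad [3].

**Lemma 5.1** *There are unit vectors $e(H)\in\mathbb R^D$, with $D=O(m^6)$, such that for all subspaces $H$ and $H'$*

$$0\le e(H)\cdot e(H')\le\frac1{1+m\|\Pi_H-\Pi_{H'}\|}.\tag{13}$$

**Proof.** Fix binary expansions of the $m^2$ numbers $(1+(\Pi_H)_{ik})/2\in[0,1]$. Put $b=\lceil\log(512m^5)\rceil$. We encode the first $b$ digits and the remaining digits separately.

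Choose a prime $p\in[20m^3,40m^3]$. Since $2^b\le p^5$, the words formed by the first $b$ digits of all $m^2$ numbers can be assigned distinct polynomials over $\mathbb F_p$ of degree less than $5m^2$. Let $e_1(H)\in\mathbb R^{p^2}$ be the normalized indicator of the graph of the assigned polynomial. Different words give an inner product at most $5m^2/p\le1/(4m)$.

For each of the $m^2$ numbers, with digits $z_1,z_2,\dots$, and each $r\in\{1,2,3,4\}$, form the angle

$$\phi=\sum_{j\ge0}z_{b+4j+r}\,3^{-j}\in[0,3/2].$$

Let $e_2(H)$ be the unit vector that lists $(\cos\phi,\sin\phi)/(2m)$ for these $4m^2$ angles. Define

$$e(H)=\Big(\sqrt{1-\tfrac1{4m}}\;e_1(H),\ \sqrt{\tfrac1{4m}}\;e_2(H)\Big).$$

All its coordinates are nonnegative, which gives the first inequality in (13). For the second, we may assume $H\ne H'$.

If the two words differ, then $e(H)\cdot e(H')\le1/(2m)\le1/(1+m)$. This suffices because $\|\Pi_H-\Pi_{H'}\|\le1$.

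Otherwise, let $b+4j+r$ be the first position at which any two corresponding digits differ. The entries of $\Pi_H-\Pi_{H'}$ are at most $2\cdot2^{-b}16^{-j}$ in absolute value, so

$$y:=m\|\Pi_H-\Pi_{H'}\|\le2m^22^{-b}16^{-j}\le\frac{16^{-j}}{256m^3}.$$

Two corresponding angles differ by at least $3^{-j}/2$. Since $1-\cos x\ge x^2/4$ for $|x|\le3/2$,

$$1-e(H)\cdot e(H')\ge\frac1{4m}\cdot\frac1{4m^2}\cdot\frac{9^{-j}}{16}\ge y .$$

As $1-y\le1/(1+y)$, this proves (13). ■

**Proof of Theorem 5.1:** For a subspace $H$ of the hyperplane $\sum_iw_i=0$ in $\mathbb R^m$, put

$$\Delta_H=\{w\in H:\ w_i\ge-1\ \text{ for all }i\}.$$

The coordinates $1+w_i$ are nonnegative and sum to $m$, so $\|w\|\le m$ on $\Delta_H$.

Every polytope with at most $m$ facets is affinely isomorphic to some $\Delta_H$. A point corresponds to $H=\{0\}$. Otherwise, list the slack functions of the facets, with repetitions so that there are exactly $m$. Scale them to equal $1$ at the point where their product is maximal. The optimality condition at that point says that their sum is constant, hence equal to $m$. Subtracting $1$ from each slack gives the isomorphism.

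Let $U_m\subset\mathbb R^D\otimes\mathbb R^m$ be the closed convex hull of all the points $e(H')\otimes w$ with $w\in\Delta_{H'}$. It is compact, of dimension $O(m^7)$. For each $H$, define a linear map by

$$T_H(e\otimes w)=(e(H)\cdot e)\,\Pi_Hw .$$

If $w\in\Delta_H$, then $T_H(e(H)\otimes w)=w$. So $T_H(U_m)\supset\Delta_H$.

If $w\in\Delta_{H'}$, then every coordinate of $\Pi_Hw=w+(\Pi_H-\Pi_{H'})w$ is at least $-1-m\|\Pi_H-\Pi_{H'}\|$. By (13), $T_H(e(H')\otimes w)\in\Delta_H$. Since $\Delta_H$ is closed and convex, $T_H(U_m)=\Delta_H$.

By (1), $\mathbf L_\alpha$ has at most $N|\mathbf A|$ facets for $\alpha<1$, so it equals $T_\alpha(U_m)$ for some affine map $T_\alpha$. These maps are uniformly bounded on $U_m$. Their restrictions to its affine hull therefore converge along some sequence $\alpha_k\to1$, to a map $T_1$. Compactness of $U_m$ gives $T_1(U_m)=\lim_k\mathbf L_{\alpha_k}=\mathbf L_1$. ■
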